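# UNDER SETH, VERTEX ENUMERATION HAS THE ASYMPTOTICALLY OPTIMAL EXPONENT FOR LINEAR PROGRAMS WITH ONE REVERSE CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

For fixed $n\ge 4$, a linear program with $n$ variables, $m$ constraints and one reverse convex quadratic constraint can be solved in $O(m^{\lfloor n/2\rfloor})$ operations by enumerating the vertices and edges of its polytope.

We prove, assuming the Strong Exponential Time Hypothesis (SETH), that for every $\varepsilon>0$ and every sufficiently large fixed $n$ no algorithm runs in time $O(m^{(1/2-\varepsilon)n})$. This holds even if the constraint only excludes a Euclidean ball and the data have $O(\log m)$ bits. Under the same hypothesis we obtain asymptotically matching exponents for norm maximization, both exact and approximate, and for finding a largest empty ball with centre in a box.

## 1. INTRODUCTION

We study the problem

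$$\text{(R)}\qquad \text{Min } f(x)\quad\text{s.t.}\quad Ax\le b,\quad g(x)\ge 0,$$

where $f$ is linear, $g$ is convex on $R^n$, and the $m$ inequalities $Ax\le b$ define a bounded set $S$. Our lower bounds need only the case

$$g(x)=\|x\|^2-R, \tag{1.1}$$

with $\|\cdot\|$ the Euclidean norm. They also apply to the concave program

$$\text{(C)}\qquad \text{Min } -\|x\|^2\quad\text{s.t.}\quad Ax\le b.$$

Muu [15] gave a convergent branch and bound algorithm for (R), built on the cone splitting methods of Tuy [18] and of Thoai and Tuy [17]. He attributed the difficulty of the problem to its single nonconvex constraint. The purpose of this paper is to measure that difficulty.

Without the constraint $g(x)\ge0$, the problem is solvable in $O(m)$ operations for fixed $n$ (Megiddo [14]). With it, a feasible problem has an optimal solution on an edge of $S$ (Hillestad and Jacobsen [8]), and this fact underlies finite enumerative methods such as [12]. By the Upper Bound Theorem [13], $S$ has $O(m^{\lfloor n/2\rfloor})$ vertices and edges. For $n\ge4$ they can be listed in that many operations (Chazelle [5]). Methods that cut and branch are designed to avoid this enumeration, and one would like to know whether any method can avoid it in the worst case.

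The closest earlier result is that of Knauer, König and Werner [11]. They proved that (C) is W[1]-hard with respect to $n$, and that the Exponential Time Hypothesis excludes time $m^{o(n)}$. This leaves the constant in the exponent undetermined, so that time $m^{n/10}$, for instance, remains possible. Erickson [7] obtained bounds close to the Upper Bound Theorem for detecting degenerate convex hulls, in a restricted model of computation.

We determine the constant under SETH. For every $\varepsilon>0$, this hypothesis has the following consequences.

1. For every sufficiently large fixed $n$, neither (R), with $g$ as in (1.1), nor (C) can be solved in time $O(m^{(1/2-\varepsilon)n})$.
2. For every sufficiently large fixed $\rho$, the same problems with $m\le\rho n$ cannot be solved in time $O(\rho^{(1/2-\varepsilon)n})$. Enumeration takes $(2e\rho)^{n/2}$ steps, up to a polynomial factor.
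3. For every fixed $a$ and every sufficiently large fixed $n$, the maximum of $\|x\|$ over $S$ cannot be approximated with relative error $\delta$ in time $O(\delta^{-(1/2-\varepsilon)n}L^a)$, where $L$ is the input length. It can be approximated by solving $O(\delta^{-(n-1)/2})$ linear programs.

The first statement is the main result. As in [11], each pair of variables selects one of about $m$ alternatives, giving about $m^{n/2}$ choices in all. In [11], further inequalities exclude the forbidden combinations one at a time. We cannot afford them, since the exponent $n/2$ leaves almost no variables or constraints for testing a choice. We therefore make the inequalities that select the alternatives also carry out the test.

Several ingredients come from elsewhere. Packing Boolean vectors into integers by the Chinese remainder theorem is due to Williams [20] and Chen [6]. Saha, Xu and Ye [16] removed the remaining loss in that method by means of class field towers, for sums of products of two factors. Lemmas 2.1 and 2.2 adapt their idea to several factors with a smaller overhead, using powers of one split prime as in [1]. Evaluating a sum over paths by a triangular linear system is classical [19]. Our polytope resembles the deformed products of [2]. The new steps are Lemmas 2.3 and 2.4, which evaluate an entire sparse formula with only two variables for each selection.

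## 2. DESCRIPTION OF THE CONSTRUCTION

SETH [9] asserts that for every $\varepsilon>0$ there is a $q$ such that the satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

We shall use the sparsification lemma [9], [10]. For all $q$ and $\varepsilon>0$ there is a $\Delta$ with the following property. In time $2^{\varepsilon N}N^{O(1)}$, any $q$-CNF formula can be written as a disjunction of at most $2^{\varepsilon N}$ $q$-CNF formulas in the same variables, in each of which every variable occurs at most $\Delta$ times.

Consider integer data $(A,b,R)$ with $S$ bounded. Call the instance *positive* if $S$ contains a point with $\|x\|^2\ge R+1$. Call it *negative* if $\|x\|^2\le R-1$ on $S$, which includes the case $S=\emptyset$. Denote by (D) the problem of distinguishing positive from negative instances. An algorithm for (R) with (1.1) solves (D). So does an algorithm for (C), after a linear program has tested whether $S$ is empty.

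A sparse formula will be converted into instances of (D) by three operations:

1) Pack Boolean vectors into short integers.

2) Express the formula by a triangular linear recursion.

3) Impose the recursion by a polytope and one reverse convex constraint.

*Packing Boolean vectors*

Fix an integer $H\ge1$. A *$(T,\beta)$-array* $X$ consists of at most $T$ rows, the $i$th row being a list of $H$ vectors $x^{i1},\dots,x^{iH}\in\{0,1\}^\beta$. The array is *null* if there are no row $i$ and coordinate $c$ with $x^{i1}_c=\dots=x^{iH}_c=1$. For a map $\psi$ from $\{0,1\}^\beta$ to a commutative ring, put

$$\psi[X]=\sum_i\prod_{j=1}^H\psi(x^{ij}).$$

We need two known facts.

(A) There is a constant $D\ge1$ such that, for every power of two $d$, some totally real number field of degree $d$ has discriminant at most $D^d$ and the prime $101$ splits completely in it.

This follows from the Golod–Shafarevich theorem. Section 2.1 of [1] exhibits an infinite totally real pro-2 extension of the rationals, split at $101$, whose finite subextensions have bounded root discriminant. All degrees $2^j$ occur, because a finite 2-group has subgroups of every index dividing its order.

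(B) The covering radius of a lattice in $R^d$, multiplied by the length of a shortest nonzero vector of its dual, is at most $d/2$ (Banaszczyk [4]).

**Lemma 2.1.** There is an integer $C_1=C_1(H)$ with the following property. For all $T\ge2$ and $\beta\ge1$ there is a map $\psi:\{0,1\}^\beta\to Z$ with $|\psi|\le T^{C_1\beta}$ such that $\psi[X]\ne\psi[X']$ whenever $X$ is a null $(T,\beta)$-array and $X'$ is a non-null one.

**Proof.** Take a field as in (A) with $\beta\le d\le2\beta$. Let $\mathcal O$ be its ring of integers and $\tau_1,\dots,\tau_d$ its real embeddings. These embed $\mathcal O$ as a lattice in $R^d$, whose dual is the image of the inverse different. A nonzero element of the inverse different has absolute norm at least $D^{-d}$. By the inequality of the means, its image has length at least $\sqrt d/D$. Hence by (B) the covering radius of $\mathcal O$ is at most $D\sqrt d/2$.

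Let $P$ be the least power of $101$ exceeding $T$, and put $r=101DT\ge PD$. Complete splitting gives a ring isomorphism $\mathcal O/P\mathcal O\cong(Z/PZ)^d$. For $x\in\{0,1\}^\beta$, the class $(x_1,\dots,x_\beta,0,\dots,0)$ therefore has a representative $a(x)\in\mathcal O$ with

$$\sum_{t=1}^d\tau_t(a(x))^2\le dr^2/4. \tag{2.1}$$

For $c\le\beta$, the $c$th component of $a[X]$ modulo $P$ counts the rows whose vectors all have a one in coordinate $c$. This count is less than $P$. Thus $\alpha=a[X]-a[X']$ is a nonzero algebraic integer.

Let $B_t$ be the maximum of $1$ and the numbers $|\tau_t(a(x))|$, where $x$ runs over the at most $2TH$ vectors in $X$ and $X'$. By (2.1), $\sum_tB_t^2\le dTHr^2$, so $\prod_tB_t\le(THr^2)^{d/2}$. Also $|\tau_t(\alpha)|\le2TB_t^H$. Since the norm of $\alpha$ is a nonzero integer,

$$|\tau_1(\alpha)|\ge1/W,\qquad\text{where } W=(2T)^d(THr^2)^{Hd/2}. \tag{2.2}$$

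Put $U=dr$ and $Q=2THU^{H-1}W$, and let $\psi(x)$ be an integer nearest to $Q\tau_1(a(x))$. Both $|\tau_1(a(x))|$ and $|\psi(x)|/Q$ are at most $U$. Hence every $(T,\beta)$-array $Y$ satisfies

$$\bigl|Q^{-H}\psi[Y]-\tau_1(a[Y])\bigr|\le \frac{THU^{H-1}}{2Q}=\frac1{4W}.$$

Together with (2.2), this gives $\psi[X]\ne\psi[X']$. Finally, $|\psi|\le QU\le T^{C_1\beta}$ for a suitable $C_1(H)$. □

The number fields were needed only to prove that $\psi$ exists. The next lemma finds it by exhaustive search for a short length and then extends it.

**Lemma 2.2.** There is a constant $C_2=C_2(H)$ with the following property. Given $T\ge2$ and $\nu\ge1$, one can compute in time $T^{C_2\nu}$ an integer $\Pi\le T^{C_2\nu}$, a map $\varphi:\{0,1\}^\nu\to\{0,\dots,\Pi-1\}$ and a set $V$ of residues modulo $\Pi$ such that a $(T,\nu)$-array $X$ is null if and only if $\varphi[X]\bmod\Pi\in V$.

**Proof.** Let $\beta$ be the least positive integer with $4^\beta\ge\nu$. Then $\beta\le\nu$ and $\beta2^\beta\le4\nu$. Put $B=T^{C_1\beta}$. There are $(2B+1)^{2^\beta}=T^{O(\nu)}$ maps $\psi:\{0,1\}^\beta\to Z$ with $|\psi|\le B$.

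For each of them, compute the sets $V_0$ and $V_1$ of values of $\psi[X]$ on null and on non-null $(T,\beta)$-arrays. This is done by adding one row at a time, recording only the partial sum and whether the array is still null. All sums lie in $[-TB^H,TB^H]$, so the computation takes time $T^{O(\beta)}$. By Lemma 2.1 we find a map $\psi$ with $V_0\cap V_1=\emptyset$.

Let $t=\lceil\nu/\beta\rceil\le4^\beta$. By the prime number theorem there are distinct primes $p_1,\dots,p_t$ greater than $2TB^H$ and of size $T^{O(\beta)}$. Their product $\Pi$ is $T^{O(\nu)}$.

Pad $x\in\{0,1\}^\nu$ with zeros and cut it into pieces $x_{(1)},\dots,x_{(t)}$ of length $\beta$. Define $\varphi(x)$ by

$$\varphi(x)\equiv\psi(x_{(i)})\pmod{p_i},\qquad i=1,\dots,t.$$

The array $X$ is null exactly when all its $t$ pieces $X_{(i)}$ are null. The residue of $\varphi[X]$ modulo $p_i$ determines the integer $\psi[X_{(i)}]$. So we may take for $V$ the residues which, for every $i$, are congruent modulo $p_i$ to a member of $V_0$. □

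*The recursion*

Let $F$ be a $q$-CNF formula with $N$ variables, each occurring at most $\Delta$ times. We may assume that no clause is empty or contains a variable twice. Put $h=q\Delta$, and let $k>h$ and $\ell\ge1$ be integers with

$$N\le(k-h)\ell. \tag{2.3}$$

For the rest of this section, implied constants depend only on $q$ and $\Delta$.

Each variable shares a clause with fewer than $h$ others. We can thus greedily assign *levels* $1,\dots,h$ to the variables so that the variables of any clause have different levels. Cut each level into *blocks* of $\ell$ variables, the last block possibly being smaller. By (2.3) there are at most $k$ blocks. Add empty ones to get exactly $k$.

Let $\lambda(j)$ be the level of block $j$. An assignment to this block is coded by an integer $u_j\in I=\{0,\dots,2^\ell-1\}$, with unused bits ignored.

Introduce two more indices $0$ and $k+1$, with $\lambda(0)=0$ and $\lambda(k+1)=h+1$. Draw an arc $(i,j)$ whenever $\lambda(i)<\lambda(j)$. There are at most $T=(k+1)^h$ paths from $0$ to $k+1$. Each clause determines one of them, namely the path through the blocks of its variables.

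A clause shares a block with fewer than $q\Delta\ell$ other clauses. Hence we can greedily give the clauses *labels* $1,\dots,\nu$, where $\nu=h\ell$, so that clauses with equal labels have no block in common.

For an arc $(i,j)$ and $v\in I$, define $\chi_{ij}(v)\in\{0,1\}^\nu$ as follows. Its $c$th coordinate is one exactly when there is a clause with label $c$ such that

(i) the path of the clause contains $(i,j)$, and

(ii) if $j\le k$, the literal of the clause in block $j$ is false under $v$.

Apply Lemma 2.2 with $H=h+1$ and the above $T$ and $\nu$. Writing $\mathbf 1$ for the vector of ones, put

$$M_{ij}(v)=\varphi(\chi_{ij}(v))\,\varphi(\mathbf 1)^{\lambda(j)-\lambda(i)-1}.$$

For $z\in R^k$, with the convention $z_0=1$, define the affine functions

$$s_j(v,z)=\sum_{i:\ \lambda(i)<\lambda(j)}M_{ij}(v)\,z_i,\qquad j=1,\dots,k+1.$$

The last of them does not depend on $v$, and we denote it by $y(z)$.

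Next put $K=16(k+1)2^\ell\,\Pi^{h+1}$. Then $\sum_iM_{ij}(v)\le K$ for all $j$ and $v$. Define

$$\sigma^{(1)}=K^2,\qquad \Lambda^{(t)}=K^{h+2}(\sigma^{(t)})^2,\qquad \sigma^{(t+1)}=K^2\Lambda^{(t)}\qquad(t=1,\dots,h).$$

Write $\sigma_j$ and $\Lambda_j$ for the values at level $t=\lambda(j)$. All these numbers are powers of $K$ with exponents bounded in terms of $h$. They are therefore multiples of $\Pi$ of size $k^{O(\ell)}$.

For $u\in I^k$, let $z(u)$ be the integer vector determined, level by level, by

$$z_j=\Lambda_ju_j+s_j(u_j,z),\qquad j=1,\dots,k. \tag{2.4}$$

**Lemma 2.3.** The assignment coded by $u$ satisfies $F$ if and only if $y(z(u))\bmod\Pi\in V$.

**Proof.** Modulo $\Pi$ the terms $\Lambda_ju_j$ vanish. Expanding (2.4) then shows that $y(z(u))$ is congruent to the sum, over all paths from $0$ to $k+1$, of the product of the numbers $M_{ij}(u_j)$ along the path. (The value of $u_{k+1}$ is immaterial.)

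Each such product has exactly $h+1$ factors of the form $\varphi(\cdot)$. So the sum equals $\varphi[X]$ for an array $X$ with one row for each path. That row consists of the vectors $\chi_{ij}(u_j)$ along the path and some copies of $\mathbf 1$.

Suppose the vectors of a row all have a one in coordinate $c$. Then every arc of the path belongs to the path of a clause with label $c$. Consecutive arcs share a block, so they belong to the same clause. The path is therefore the path of that clause, and by (ii) all its literals are false.

Conversely, the row of a false clause has a common one at the label of the clause. Hence $X$ is null exactly when $F$ is satisfied, and Lemma 2.2 applies. □

The terms $\Lambda_ju_j$ play no part in the arithmetic. They keep different values of $u_j$ far apart, so that the single variable $z_j$ records both the selection and the result of the computation.

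*The polytope*

For an integer $c$, let $S_c$ be the set of $(z,w)\in R^k\times R^k$ satisfying $y(z)=c$ and, for $j=1,\dots,k$,

$$0\le z_j\le(2^\ell-\tfrac12)\Lambda_j,\qquad w_j\le K^2\Lambda_j^2, \tag{2.5}$$

$$w_j\ge2\Lambda_jv\,z_j-\Lambda_j^2v^2+\tfrac34\Lambda_j\,\bigl|z_j-\Lambda_jv-s_j(v,z)\bigr|\qquad(v\in I). \tag{2.6}$$

Each condition (2.6) is a pair of linear inequalities, and the one with $v=0$ implies $w_j\ge0$. Thus $S_c$ is bounded and is defined by $k(2^{\ell+1}+3)+2$ linear inequalities. Put

$$G(z,w)=\sum_{j=1}^k\frac{z_j^2-w_j}{\sigma_j^2}.$$

**Lemma 2.4.** If $y(z(u))=c$ for some $u\in I^k$, then $S_c$ contains a point with $G=0$. Otherwise $G<-1$ on $S_c$.

**Proof.** If the coordinates of $z$ at levels below $\lambda(j)$ satisfy (2.5), then the choice of the constants gives

$$0\le s_j(v,z)\le\sigma_j\qquad(v\in I). \tag{2.7}$$

Also $\sigma_j\le\Lambda_j/16$ for $j\le k$. With $d=z_j-\Lambda_jv$, condition (2.6) can be rewritten as

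$$z_j^2-w_j\le d^2-\tfrac34\Lambda_j\,|d-s_j(v,z)|. \tag{2.8}$$

Suppose first that $y(z(u))=c$. Take $z=z(u)$ and $w_j=z_j^2$, so that $G=0$. Induction on the level, using (2.7), proves (2.5). It remains to show that the right side of (2.8) is nonnegative. For $v=u_j$ it equals $d^2$. For $v\ne u_j$ we have $|d|\ge\frac{15}{16}\Lambda_j$, and the right side is at least

$$|d|\bigl(|d|-\tfrac34\Lambda_j\bigr)-\tfrac3{64}\Lambda_j^2\ \ge\ \tfrac{45}{256}\Lambda_j^2-\tfrac{12}{256}\Lambda_j^2>0.$$

Conversely, let $(z,w)\in S_c$ satisfy $G(z,w)\ge-1$. By (2.5) we can choose $u_j\in I$ so that $d_j=z_j-\Lambda_ju_j$ satisfies $|d_j|\le\Lambda_j/2$. Write $s_j=s_j(u_j,z)$, and let $e_j=d_j-s_j$ be the error in the $j$th equation (2.4). Then

$$d_j^2=s_j^2+e_j(d_j+s_j)\le\sigma_j^2+\tfrac9{16}\Lambda_j|e_j|.$$

So (2.8) with $v=u_j$ yields

$$\frac{z_j^2-w_j}{\sigma_j^2}\le1-\frac{\Lambda_j|e_j|}{8\sigma_j^2}.$$

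Summing over $j$ and using $G\ge-1$, we obtain for every $j$

$$|e_j|\le\frac{8(k+1)\sigma_j^2}{\Lambda_j}\le K^{-h-1}.$$

Now

$$z_j-z_j(u)=e_j+\sum_iM_{ij}(u_j)\bigl(z_i-z_i(u)\bigr).$$

Induction on the level gives

$$|z_j-z_j(u)|\le K^{-h-1}(1+K+\dots+K^{h-1})\le2K^{-2}.$$

Hence $|c-y(z(u))|\le2/K<1$. Both numbers are integers, so they are equal. □

*Passage to the Euclidean ball*

**Lemma 2.5.** There is a constant $C=C(q,\Delta)$ with the following property. Given $F$, $k$ and $\ell$ as in (2.3), one can construct in time $k^{C\ell}$ at most $k^{C\ell}$ instances of (D) with

$$n=2k,\qquad m=k(2^{\ell+1}+3)+2,$$

and with data of absolute value at most $k^{C\ell}$. Each instance is positive or negative, and $F$ is satisfiable if and only if at least one is positive.

**Proof.** By (2.7), $0\le y(z(u))\le\sigma_{k+1}$ for every $u$. Form $S_c$ for each integer $c$ in this range with $c\bmod\Pi\in V$. Put $E=k\sigma_{k+1}^2$ and make the affine change of variables

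$$x_j=\frac{2z_j}{\sigma_j},\qquad x_{k+j}=2E-\frac{w_j}{E\sigma_j^2}\qquad(j=1,\dots,k).$$

Then

$$\|x\|^2=4kE^2+4G(z,w)+\sum_{j=1}^k\Bigl(\frac{w_j}{E\sigma_j^2}\Bigr)^2.$$

On $S_c$ we have $0\le w_j\le\sigma_{k+1}^2$, so the last sum lies in $[0,1]$. Take $R=4kE^2-1$. By Lemma 2.4, the instance is positive if $c$ is a value of $y(z(u))$, and negative otherwise. Lemma 2.3 now gives the assertion about $F$.

After multiplication by $8$, the inequalities in $x$ have integer coefficients. The size of the data, the number of instances and the time of construction are all $k^{O(\ell)}$. □

## 3. COMPLEXITY OF THE PROBLEM

Each instance in Lemma 2.5 represents $2^{k\ell}$ assignments, while the number of instances is only $2^{C\ell\log_2k}$. For large $k$ the second exponent is negligible beside the first.

**Theorem 1.** Assume SETH, and let $0<\varepsilon<1/2$. There are constants $n_0$, $\rho_0$ and $C$ such that the following statements hold.

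(a) For each fixed $n\ge n_0$, Problem (D) in $n$ variables cannot be solved in time $O(m^{(1/2-\varepsilon)n})$, even if the data are bounded in absolute value by $m^{C\log_2n}$.

(b) For each fixed $\rho\ge\rho_0$, Problem (D) with $m\le\rho n$ cannot be solved in time $O(\rho^{(1/2-\varepsilon)n})$, even if the data are bounded in absolute value by $n^{C\log_2\rho}$.

The same statements hold for (R) with $g$ as in (1.1), and for (C).

**Proof.** Choose $q$ so that $q$-CNF satisfiability cannot be decided in time $O(2^{(1-\varepsilon/2)N})$. Apply the sparsification lemma with $\varepsilon/4$. This fixes $\Delta$, $h$ and the constant $C$ of Lemma 2.5. To reach a contradiction, it suffices to decide each sparse formula in time $2^{(1-\varepsilon)N}N^{O(1)}$.

(a) Suppose such an algorithm exists for some large $n$. Put $k=\lfloor n/2\rfloor$ and $\ell=\lceil N/(k-h)\rceil$, and apply Lemma 2.5. If $n$ is odd, add a variable constrained to be zero. Since $n$ is fixed, $m=O(2^\ell)$. Since $m\ge2^\ell$, the data are at most $m^{C\log_2n}$. Solving all the instances takes time

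$$O\bigl(k^{C\ell}\,2^{\ell(1/2-\varepsilon)n}\bigr)=O(2^{\theta N}),\qquad \theta=\frac{C\log_2k+(1/2-\varepsilon)n}{k-h}.$$

As $n\to\infty$, the number $\theta$ tends to $1-2\varepsilon$. So $\theta\le1-\varepsilon$ for all $n\ge n_0$, where $n_0$ depends only on $\varepsilon$.

(b) Put $\ell=\lfloor\log_2\rho\rfloor-1$ and $k=h+\lceil N/\ell\rceil$. For $\rho\ge5$ the instances satisfy $m/n\le2^\ell+5/2\le\rho$, and their data are at most $n^{C\log_2\rho}$. Since $\ell$ is fixed and $\rho<2^{\ell+2}$, the total time is

$$O\bigl(k^{C\ell}\,2^{(\ell+2)(1-2\varepsilon)k}\bigr)=2^{(1-2\varepsilon)(1+2/\ell)N}N^{O(1)}.$$

This is small enough once $\ell\ge2/\varepsilon$. □

Let $\alpha(n)$ be the infimum of the numbers $\alpha$ such that (R), with $n$ variables and $g$ as in (1.1), can be solved in time $O(m^\alpha)$ multiplied by a polynomial in the largest bit length of the data. For $n\ge4$, enumeration [5], [8] gives $\alpha(n)\le\lfloor n/2\rfloor$. Thus SETH implies

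$$\lim_{n\to\infty}\frac{\alpha(n)}n=\frac12.$$

In case (b), the bound of [13] and reverse search with lexicographic perturbation [3] give time $(2e\rho)^{n/2}$, up to a polynomial factor. So the exponent is again asymptotically sharp.

We turn to approximate solutions. For fixed $n$, there are $O(\delta^{-(n-1)/2})$ directions such that every vector makes an angle of at most $\sqrt{2\delta}$ with one of them. Maximizing over $S$ in these directions determines $\max_S\|x\|$ with relative error $\delta$. A polynomial dependence on $1/\delta$, of degree independent of $n$, was excluded in [11] under the assumption FPT $\ne$ W[1]. Replacing the polygons used there by polytopes of higher dimension gives the sharp exponent.

**Theorem 2.** Assume SETH, and let $0<\varepsilon<1/2$ and $a\ge1$. For every sufficiently large fixed $n$, no algorithm computes $\max_S\|x\|$ with a given relative error $\delta$ in time $O(\delta^{-(1/2-\varepsilon)n}L^a)$. Here $S\subset R^n$ is a nonempty polytope given by rational inequalities of total length $L$.

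**Proof.** Choose $q$ as in the proof of Theorem 1, and let $F$ be any $q$-CNF formula with $N$ variables. Put

$$s=\lceil1/\varepsilon\rceil,\qquad k=\lfloor n/(s+1)\rfloor,\qquad \ell=\max\{2,\lceil N/(ks)\rceil\}.$$

Let $U$ be the image of the grid $2^{-\ell}\{0,\dots,2^\ell-1\}^s$ under the map

$$v\mapsto\frac{(2v,\ \|v\|^2-1)}{\|v\|^2+1}.$$

Then $U$ consists of $2^{s\ell}$ rational unit vectors in $R^{s+1}$, at mutual distances at least $\gamma=2^{1-\ell}/(s+1)$. The grid lies on no sphere or hyperplane, so $U$ lies on no hyperplane. The facets of $\operatorname{co}U$ can be found by testing all subsets of $s+1$ points.

Split the variables of $F$ into $k$ blocks of size at most $s\ell$, and code the assignments to each block by the points of $U$. Define $S$ by requiring $x^1,\dots,x^k\in\operatorname{co}U$, setting the remaining coordinates to zero, and adding the following inequalities. For each clause, with $J$ the set of blocks that it meets, and for each tuple $(u^j)_{j\in J}$ that makes it false, impose

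$$\sum_{j\in J}\bigl(1-\langle u^j,x^j\rangle\bigr)\ge\gamma^2/2. \tag{3.1}$$

The time of construction and the length $L$ are at most $2^{O(\ell)}N^{O(1)}$, where the constants in the exponents depend only on $q$ and $s$.

A satisfying assignment gives a point of $S$ with $\|x\|^2=k$, because distinct points of $U$ have inner product at most $1-\gamma^2/2$.

Suppose instead that $F$ is unsatisfiable and $x\in S$. If $x^j=\sum_u\mu_uu$ is a convex combination of points of $U$, then

$$\sum_u\mu_u\|u-x^j\|^2=1-\|x^j\|^2.$$

Hence some $u^j\in U$ has $\|u^j-x^j\|^2\le1-\|x^j\|^2$, which is equivalent to $1-\langle u^j,x^j\rangle\le1-\|x^j\|^2$. The assignment $(u^1,\dots,u^k)$ makes some clause false, so (3.1) gives $\|x\|^2\le k-\gamma^2/2$.

Thus a test for emptiness, followed by an approximation with $\delta=\gamma^2/(16k)$, decides $F$. Since $1/\delta=O(4^\ell)$, the supposed algorithm does this in time $2^{\theta N}N^{O(1)}$, where

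$$\theta=\frac{(1-2\varepsilon)n+C'}{ks}$$

and $C'$ depends only on $q$, $s$ and $a$. As $n\to\infty$, the number $\theta$ tends to $(1-2\varepsilon)(1+1/s)<1-\varepsilon$. This contradicts the choice of $q$. □

Our last application is the problem of the largest empty ball. Given $m$ points in $R^d$ and a box, one seeks a point of the box as far as possible from the nearest given point. For fixed $d\ge3$, the Voronoi diagram solves it in $O(m^{\lceil d/2\rceil})$ operations [5].

**Corollary.** Assume SETH, and let $0<\varepsilon<1/2$. For every sufficiently large fixed $d$, this problem cannot be solved in time $O(m^{(1/2-\varepsilon)d})$, even for rational data of $O(\log m)$ bits.

**Proof.** Take an instance from Theorem 1(a), applied with $\varepsilon/2$ and $n=d-1$. Implied constants may now depend on $n$. We may assume that the rows $a_i$ of $A$ are nonzero. By Cramer's rule, $S$ lies in a cube $B$ centred at the origin, of side $m^{O(1)}$.

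There is an $\eta=m^{-O(1)}$ such that, in a negative instance,

$$Ax\le b+2\eta\mathbf 1\quad\text{implies}\quad\|x\|^2\le R-\tfrac12. \tag{3.2}$$

Indeed, the relaxation moves each basic solution by at most $\eta m^{O(1)}$, while an infeasible basic solution violates some constraint by at least $m^{-O(1)}$. So for small $\eta$, every vertex of the relaxed polytope is close to a vertex of $S$.

Put $e_i=a_i/\|a_i\|$ and $\beta_i=(b_i+\eta)/\|a_i\|$. For large $r$, consider the points

$$p^0=\bigl(0,\sqrt{r^2-R}\bigr),\qquad p^i=\bigl((r+\beta_i)e_i,\ 0\bigr)\qquad(i=1,\dots,m)$$

of $R^n\times R$. For $x\in B$,

$$\|(x,0)-p^0\|^2-r^2=\|x\|^2-R,$$

$$\|(x,0)-p^i\|^2-r^2=2r\bigl(\beta_i-\langle e_i,x\rangle\bigr)+\|x-\beta_ie_i\|^2.$$

The last term is $m^{O(1)}$, independently of $r$. Choose $r=m^{O(1)}$ sufficiently large. In a positive instance, some $x\in B$ makes all these expressions at least $1$. If some $x\in B$ makes them all at least $-1/4$, then $Ax\le b+2\eta\mathbf 1$ and $\|x\|^2\ge R-1/4$. By (3.2), this is impossible in a negative instance.

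The gap allows us to round the points to $O(\log m)$ bits and to thicken $B\times\{0\}$ into a box of height $m^{-O(1)}$. Finally, $(1/2-\varepsilon)(n+1)\le(1/2-\varepsilon/2)n$ for large $n$. □

The following two dimensional example illustrates the constraints (2.6). Take one block with $\ell=1$, $\Lambda=16$, $s(0)=1$ and $s(1)=0$. The linear constraints include

$$0\le z\le24,\qquad w\ge12|z-1|,\qquad w\ge32z-256+12|z-16|.$$

The reverse convex constraint $z^2-w\ge0$ can then be satisfied exactly when

$$z\in[\,4\sqrt3-6,\ 6-2\sqrt6\,]\cup\{16\}.$$

The interval is approximately $[0.93,\,1.10]$. So the feasible region has two components, located at the values $\Lambda v+s(v)$ for $v=0,1$. In the general construction, the positions of these components depend affinely on the variables of the lower levels.

**Remark.** The lower bounds depend on SETH, and they determine the exponents only up to a term $o(n)$. They do not settle the complexity in any particular small dimension. They hold for randomized algorithms with bounded error if SETH is assumed for such algorithms, since repeating each call $O(N)$ times makes the total probability of error small.
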